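# Cost shares from non-assignable inequalities, with a 6/17 guarantee for metric vehicle routing games

Claude

*Autonomous unpublished manuscript*

**Abstract** Caprara and Letchford showed that, in an integer minimization game, any efficiently separable family of assignable inequalities yields a cost share in polynomial time. They left open what fraction of the total cost such shares recover. We extend their theorem to arbitrary efficiently separable systems of linear inequalities, each of which need only hold for some of the coalitions. We then apply the extension to the vehicle routing game with one depot, unsplittable demands and symmetric costs satisfying the triangle inequality. In polynomial time we obtain a cost share and a set of routes such that the share pays at least 6/17 of the cost of the routes. The best fraction that we know how to derive from earlier work is about 1/3.194, and no constant above 1/2 is possible.

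## 1 Introduction

When a set $V$ of $n$ players buys a service jointly, its cost should be divided so that no group would do better alone. Let $\mathcal S$ be the family of coalitions, with $V\in\mathcal S$, and let $c(S)$ be the cost of serving $S$. We write $w(S)$ for $\sum_{v\in S}w_v$, and similarly for other vectors. A *cost share* is a vector $w\in\mathbb R^V$ such that

$$w(S)\le c(S),\qquad S\in\mathcal S. \tag{1}$$

Its *value* is $w(V)$, and it is *$\gamma$-budget balanced* if $w(V)\ge\gamma c(V)$.

Caprara and Letchford [5] gave a general method for games in which $c(S)$ is the optimum of an integer program. Their main algorithmic result [5, Theorem 2] turns a linear programming (LP) bound on $c(V)$ into a cost share, provided that all inequalities used are *assignable*. Deciding which inequalities have this property takes a separate polyhedral study for each game. The theorem also says nothing about $\gamma$, and worst-case ratios are among the open questions in [5, Sect. 7]. Liu, Qi and Xu [15] later gave a framework based on Lagrangian relaxation and tested it on facility location games.

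One of the principal applications in [5] is the vehicle routing game [12]. For metric costs, guarantees for this game can be read off from those approximation algorithms whose analysis uses only lower bounds that are values of cost shares. The Held–Karp bound [9] and the radial bound [14] are of this kind. Hence tour partitioning [1,14] and Wolsey's analysis [18] give $\gamma=1/3.5$. Friggstad et al. [10] use a configuration LP as a third bound, and its dual solutions are cost shares too. Their analysis gives $1/\gamma=5/2+\ln 2+\varepsilon\approx3.194$, the best guarantee for the game of which we are aware.

Better ratios are known for the routing problem itself. Blauth, Traub and Vygen [4] first improved on tour partitioning, and noted the difficulty of obtaining a similar gain relative to an LP. Zhao and Xiao obtained about $3.147$ [19], and then $2+\ln2+\varepsilon$ [20]. Wang [17] obtained $5/2$. These ratios compare with the integer optimum, whereas the best cost share only has the value of the best *fractional* partition into routes.

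The distinction matters. The ratios in [17,20] rest on a tour of length at most $\sum_R(2c(R)-2\rho(R))$, where $R$ ranges over the routes of a solution and $\rho(R)$ is the largest distance from the depot on $R$. This bound fails for fractional solutions. Take three paths of length $L$ from the depot to a common point, densely occupied by players of negligible demand. Weight $1/2$ on each pair of paths makes the sum $3L$, while the shortest tour has length close to $4L$.

This paper makes two contributions. First, we remove assignability from the hypotheses of [5, Theorem 2]. Any efficiently separable inequalities may be used, and different groups of coalitions may be described by different inequalities. The proof is a short combination of the duality argument of [5] with disjunctive programming [3]. Second, and mainly, we use this to compute a $6/17$-budget balanced cost share for every metric vehicle routing game in polynomial time. Thus $1/\gamma$ drops from about $3.194$ to $17/6<2.834$. This is a guarantee for cost shares; it does not improve the approximation ratio of [17].

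Section 2 contains the definitions, and Sect. 3 the general theorem. The vehicle routing game is treated in Sect. 4. Section 5 lists some open questions.

## 2 Preliminaries

### 2.1 Integer minimization games

Let $y(S)$ be the incidence vector of $S$. Following [5], a game is an *integer minimization* (IM) game if, for given integer data,

$$c(S)=\min\{cx: Ax\ge By(S)+d,\ x\in\mathbb Z^m_+\},\qquad S\in\mathcal S, \tag{2}$$

and all these minima exist. A system $Dx\ge\Gamma\mathbf 1$ is *assignable* if its *homogeneous form* $Dx\ge\Gamma y$ holds at $(x,y(S))$ for every $S\in\mathcal S$ and every feasible solution $x$ of (2). As in [5], each row of $D$ comes with its row of $\Gamma$. Theorem 2 of [5] says that, if such a system can be separated in polynomial time, then a cost share of value $\min\{cx:Dx\ge\Gamma\mathbf 1\}$ can be found in polynomial time.

Call a family $\mathcal E\subseteq\mathcal S$ *sufficient* if every $S\in\mathcal S$ can be partitioned into members of $\mathcal E$ whose costs sum to at most $c(S)$. It is then enough to check (1) on $\mathcal E$ (compare [5, Observation 7]). The family $\mathcal S$ itself is always sufficient.

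**Definition 1** A *local relaxation* of an IM game is a list of rational polytopes $K_1,\dots,K_k$, contained in a box $[0,M]^N$, whose points are triples $(x,y,\xi)$. We require that, for every $S$ in some sufficient family, one of the polytopes contains a point $(x^S,y(S),\xi^S)$ with $x^S$ optimal in (2).

Here $\xi$ is an optional vector of auxiliary variables. No condition is placed on the form of the inequalities that define the polytopes.

### 2.2 The metric vehicle routing game

We are given the complete graph on $V\cup\{0\}$, where $0$ is the depot. The edge costs $c_{uv}=c_{vu}\ge0$ satisfy the triangle inequality. Demands are rational and scaled so that the vehicle capacity is 1 and $0<q_v\le1$.

A *route* is a closed walk from the depot that serves players of total demand at most 1. The cost $c(S)$ is the least total length of a set of routes that serves each player of $S$ on a single route. The number of routes is unrestricted. We allow a route to pass vertices that it does not serve, since these can be shortcut.

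This is an IM game in which $x$ records the edge multiplicities [5, Sect. 2.2]. The coalitions with $q(S)\le1$ form a sufficient family, and each of them has an optimal solution with one route.

We put $r_v=c_{0v}$. For $X\subseteq V$, we denote by $E(X)$ the edges with both ends in $X$, and by $\delta(X)$ those with exactly one end in $X$, including edges to the depot.

**Observation 1** *No constant $\gamma>1/2$ can be achieved in all metric vehicle routing games.*

*Proof* We use the usual bin packing example. Place $n\ge2$ players of demand $1/(n-1)$ at one point, at distance 1 from the depot. Then $c(V)=4$, and any $n-1$ players cost 2. Summing (1) over these coalitions gives $w(V)\le2n/(n-1)$. ∎

## 3 Cost shares from local relaxations

In this section, "polynomial" refers to the size of the game, to $k$, $N$ and $\log M$, and to the largest encoding length of an inequality used.

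**Theorem 1** *Consider an IM game with a local relaxation $K_1,\dots,K_k$ and a possibly empty assignable system $Dx\ge\Gamma\mathbf 1$. Suppose that the polytopes and the system can be separated in polynomial time, and that*

$$z=\min\{cx:(x,\mathbf 1,\xi)\in\operatorname{cone}(K_1\cup\dots\cup K_k),\ Dx\ge\Gamma\mathbf 1\} \tag{3}$$

*is not $-\infty$, as is the case when $c\ge0$. Then a cost share of value $z$ can be found in polynomial time. So can an optimal solution of (3), written as a conic combination of at most one point from each $K_j$.*

*Proof* Write $K_j=\{p:G_jp\ge h_j\}$, where the system includes the bounds $0\le p\le M\mathbf 1$. With variables $\lambda_j$ and $p^j=(x^j,y^j,\xi^j)$, minimize $\sum_jcx^j$ subject to

$$G_jp^j\ge\lambda_jh_j,\quad\lambda_j\ge0,\qquad j=1,\dots,k, \tag{4}$$

$$\sum_jy^j=\mathbf 1,\qquad D\sum_jx^j\ge\Gamma\mathbf 1. \tag{5}$$

If $\lambda_j=0$, then (4) says that $p^j=0$. Otherwise it says that $p^j/\lambda_j\in K_j$. So this LP is equivalent to (3). It is feasible: partition $V$ into members $S$ of the sufficient family and add up the points $(x^S,y(S),\xi^S)$.

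To separate (4), first test $\lambda_j\ge0$ and $0\le p^j\le\lambda_jM\mathbf 1$. If these hold and $\lambda_j>0$, separate $p^j/\lambda_j$ from $K_j$. The ellipsoid method therefore finds, in polynomial time, an optimal solution and an optimal dual solution of polynomial support [13, Sects. 6.4 and 6.5].

Let $\omega\in\mathbb R^V$ and $\pi\ge0$ be the multipliers of the two parts of (5). The constraints (4) have no constant term, so $z=\omega(V)+\pi\Gamma\mathbf 1$. Dual feasibility says that $\sum_j(cx^j-\omega y^j-\pi Dx^j)$ is a non-negative combination of the slacks in (4). Taking one $\lambda_j$ equal to 1 and all other blocks equal to zero, we obtain

$$cx\ge\omega y+\pi Dx\qquad\text{for all }(x,y,\xi)\in K_1\cup\dots\cup K_k.$$

Put $w=\omega+\pi\Gamma$. Then $w(V)=z$. For $S$ in the sufficient family,

$$w(S)=\omega y(S)+\pi\Gamma y(S)\le\omega y(S)+\pi Dx^S\le cx^S=c(S).\qquad∎$$

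If $k=1$ and $K_1$ is a large enough box, we recover a share at least as good as that of [5, Theorem 2]. Conic hulls of local descriptions were used for facility location games by Goemans and Skutella [11].

A homogeneous inequality that is valid for every $K_j$ is valid for their conic hull. Hence:

**Corollary 1** *The value $z$ is at least the minimum of $cx$ over all assignable inequalities whose homogeneous forms are valid for every $K_j$. These inequalities need not be known or separated.*

As an illustration, take the unrooted traveling salesman game. Its formulation in [5] consists of $x(\delta(\{v\}))=2y_v$, the bounds $x_{uv}\le y_u,y_v$, and the inequalities $x(\delta(X))\ge2(y_u+y_v-1)$ for $u\in X$, $v\notin X$. The last family gives subtour constraints that are not assignable in general.

Let $K_i$ be the LP relaxation with $0\le y\le\mathbf 1$ and $y_i=1$. For $e\in\delta(X)$, let $v$ be the end of $e$ that the cut separates from $i$. Then $x(\delta(X))\ge2y_v\ge2x_e$ on $K_i$. By Corollary 1 and [5, Corollary 4], Theorem 1 returns an optimal cost share directly from the original formulation.

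## 4 Application to the vehicle routing game

Our routes come from tour partitioning with a reserve of $1/4$ of the capacity, as in [10]. This charges small players $4/3$ times their radial cost $2q_vr_v$, but players of demand near $1/2$ pay more. We remove the excess in two ways. Each separate closed walk from the depot can absorb the excess of one player, so we construct many such walks. Where one walk per route is not enough, we serve two players by a route of their own.

### 4.1 A local relaxation

Define the *surcharge* and the *price* of a player by

$$\sigma_v=\max\{0,\,1-|4q_v-2|\},\qquad g_v=\frac{4q_v+\sigma_v}{3}.$$

A player is *large* if $1/4<q_v<3/4$, that is, if $\sigma_v>0$. Large players satisfy $\sigma_v\le4q_v-1$. Note also that $g_v\ge1$ when $q_v>1/2$.

A pair $P=\{u,v\}$ of distinct players is *heavy* if $q(P)\le1$ and

$$\Delta_P:=\sigma_u+\sigma_v-1>0.$$

Let $\mathcal P$ be the set of heavy pairs, and let $\ell_P=r_u+c_{uv}+r_v$ be the length of the route serving $P$. Both members of a heavy pair are large, and

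$$\Delta_P\le\min\{\sigma_u,\sigma_v\}\le1,\qquad4q(P)\ge3+\Delta_P. \tag{6}$$

We also put $\Delta_\emptyset=\ell_\emptyset=0$.

**Observation 2** *Let $q(S)\le1$. If $S$ contains a heavy pair, then it contains no other large player. Otherwise $\sigma(S)\le1$.*

*Proof* A heavy pair has demand above $3/4$, which gives the first claim. The second is immediate if $S$ has at most two large players. It cannot have four, and if it has three, then $\sigma(S)\le4q(S)-3\le1$. ∎

We use three kinds of auxiliary variables:

- $f_e$, for $e\in E(V)$, describes a forest on the players;
- $a_v$, for $v\in V$, joins the tree containing $v$ to the depot;
- $b_{vu}$, for $v\in V\cup\{0\}$ and $u\in V$, describes a *link* from $v$ to the *target* $u$. We allow $v=u$.

Write $t_u=\sum_{v\in V\cup\{0\}}b_{vu}$, and $b(X)=\sum_{v\in X}\sum_{u\in V}b_{vu}$ for $X\subseteq V$.

For $P\in\mathcal P\cup\{\emptyset\}$, let $K_P$ consist of the vectors $(x,y,f,a,b)$ with entries in $[0,2]$ that satisfy two groups of constraints. The first group is the same for all $P$:

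$$x(\delta(X))\ge2y_v,\qquad v\in X\subseteq V, \tag{7}$$

$$f(E(X))\le y(X)-y_v,\qquad v\in X\subseteq V, \tag{8}$$

$$f(E(X))+a(X)\le y(X),\qquad X\subseteq V,\text{ with equality for }X=V, \tag{9}$$

$$f(E(X))+b(X)\le y(X),\qquad X\subseteq V,\text{ with equality for }X=V, \tag{10}$$

$$b_{0u}\le y_u,\quad t_u\le2y_u,\qquad u\in V, \tag{11}$$

$$x_{uv}=f_{uv}+b_{uv}+b_{vu}\quad(uv\in E(V)),\qquad x_{0u}=a_u+b_{0u}\quad(u\in V). \tag{12}$$

The second group depends on $P$, and is not homogeneous when $P\ne\emptyset$:

$$t_u\ge2\sigma_uy_u\quad(u\notin P),\qquad y_u=1,\ \ t_u\ge2\sigma_u-\Delta_P\quad(u\in P), \tag{13}$$

$$cx\ge\sum_{v\notin P}2q_vr_vy_v+q(P)\ell_P. \tag{14}$$

**Lemma 1** *The polytopes $K_P$ form a local relaxation, and each can be separated in polynomial time.*

*Proof* Separating (7)–(10) amounts to minimizing submodular functions of $X$, which takes polynomial time [13]. The other constraints are polynomial in number.

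Let $q(S)\le1$, let $(0,v_1,\dots,v_h,0)$ be an optimal route for $S$, let $x$ be its edge vector, and let $y=y(S)$. Let $P$ be the heavy pair in $S$, or $\emptyset$ if there is none. Clearly (7) holds. The triangle inequality gives $\ell_P\le cx$ and $2r_v\le cx$ for $v\in S$. Since $q(S)\le1$, this proves (14).

For each $i$, define a 0–1 vector $(f,a,b)$ with the following non-zero entries.

- If $i<h$: $f_{v_jv_{j+1}}$ for all $j\ne i$, together with $a_{v_1}$, $a_{v_h}$, $b_{v_iv_i}$ and $b_{v_{i+1}v_i}$.
- If $i=h$: $f_{v_jv_{j+1}}$ for all $j$, together with $a_{v_1}$, $b_{v_hv_h}$ and $b_{0v_h}$.

In both cases $f$ is a forest on $S$, and the vertex set $X$ of each of its trees satisfies $a(X)=b(X)=1$. Thus (8)–(10) hold. So do (11) and (12), and $t_{v_i}=2$.

Put $\tau_u=\sigma_u$ for $u\in S\setminus P$ and $\tau_u=\sigma_u-\Delta_P/2$ for $u\in P$. By (6) and Observation 2, these numbers are non-negative and sum to at most 1. Take a convex combination of the $h$ vectors in which the $i$th has weight at least $\tau_{v_i}$. It satisfies (13) as well. ∎

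For the rest of the section, fix a point $(x,\mathbf 1,f,a,b)=\sum_P\lambda_Pp^P$ with $\lambda_P\ge0$ and $p^P\in K_P$. It satisfies (7)–(12) with $y=\mathbf 1$. For $u\in V$, put

$$\Lambda_u=\sum_{P\ni u}\lambda_P,\qquad s_u=\frac12\sum_{P\ni u}\lambda_P\Delta_P.$$

By (13), the polytopes with $u\in P$ contribute $\Lambda_u$ to the coordinate $y_u=1$, so the others contribute $1-\Lambda_u$. Summing (13) and (14) with the weights $\lambda_P$ therefore gives

$$\Lambda_u\le1,\qquad t_u\ge2(\sigma_u-s_u),\qquad u\in V, \tag{15}$$

$$cx\ge\sum_{v\in V}2q_vr_v(1-\Lambda_v)+\sum_{P\in\mathcal P}\lambda_Pq(P)\ell_P. \tag{16}$$

We shall round this point to routes of total length at most $\frac{17}{6}cx$.

### 4.2 Closed walks with designated players

We need three classical facts.

- The forests of a multigraph have as convex hull the non-negative vectors with sum at most $|Y|-1$ on the edges inside each non-empty vertex set $Y$ [7].
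- A vector in the independent set polytopes of two matroids is a convex combination of common independent sets [7].
- If a non-negative vector has value at least 1 on every cut, then, for non-negative costs and any even vertex set $T$, some $T$-join costs no more than the vector [8].

Matroid intersection has been used before to find forests joining depots to terminals [2,16], and the tour in [20] comes from graphic matroid parity. Our parity correction is that of Wolsey [18].

**Lemma 2** *There is a random family of closed walks from the depot, together visiting all players, with the following properties.*

1. *The expected total length is at most $\frac32cx$.*
2. *Each walk designates at most one of the players it visits, and no player is designated twice.*
3. *Player $u$ is designated with probability $t_u/2$.*

*Proof* Take a ground set with one element for each variable $f_e$, $a_v$ and $b_{vu}$, and define two matroids on it.

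The first is the direct sum of a graphic matroid and a partition matroid. The graphic matroid has vertex set $V\cup\{0\}$, with $f_e$ as the edge $e$ and $a_v$ as the edge $0v$. The partition matroid allows at most two links with any given target.

The second is the direct sum of a graphic matroid and a free matroid. The graphic matroid has vertex set $V\cup\{\infty\}$, with $f_e$ as the edge $e$ and each $b_{vu}$ with $v\in V$ as a copy of the edge $v\infty$. The elements $a_v$ and $b_{0u}$ are free.

All entries of $a$ and $b$ are at most 1, by (11) and by (9) and (10) for singletons. Hence (8)–(11) place $(f,a,b)$ in both independent set polytopes. Choose a random common independent set whose expected incidence vector is $(f,a,b)$. Because of the equations in (9) and (10), it always forms a spanning tree in both graphic matroids. So its $f$-elements form a forest $F$ on $V$ in which every tree has exactly one chosen edge to the depot and is the origin of exactly one chosen link.

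Let $H$ be the multigraph formed by $F$, the chosen depot edges, and a separate edge $vu$ for each chosen link with $v\ne u$. It is connected and spanning. By (12), its expected length is $cx$.

Each chosen link $b_{vu}$ determines a trail in $H$ from the depot to $u$. If $v=0$, the trail is the link itself. Otherwise it enters the tree of $v$ by that tree's depot edge, follows $F$ to $v$, and then uses the link if $v\ne u$. These trails are edge-disjoint. At most two of them end at any player $u$, and their expected number is $t_u$.

Add to $H$ a cheapest $T$-join, where $T$ is the set of vertices of odd degree. By (7), it costs at most $cx/2$. The result $H'$ is connected and has even degrees.

Now replace each trail by a single *marked* edge from the depot to its target. All degrees stay even. Take an Euler tour of the component containing the depot and cut it at every visit to the depot. Each resulting closed walk has two edges at the depot, and hence at most two marked edges. Put the trails back in place of the marked edges.

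The edges of $H'$ not yet used decompose into circuits. As $H'$ is connected, while any circuits remain, one of them meets a walk and can be spliced into it. In the end the walks use every edge of $H'$ exactly once. They therefore visit all players and satisfy property 1.

Finally, form a bipartite multigraph with one edge for each trail, joining the walk that contains the trail to its target. All degrees are at most 2, so the edges split into two matchings. Choose one of these uniformly at random, and let each matched walk designate its partner. This gives properties 2 and 3. ∎

### 4.3 Turning a walk into routes

The first assertion below follows from the tank lemma of Friggstad et al. [10, Lemma 7], with players of demand above $1/2$ served alone as in [19]. We repeat the argument because the second assertion needs its details.

**Lemma 3** *Let $W=(0,v_1,\dots,v_h,0)$ be a closed walk of length $L$ through distinct players. These players can be served by routes of total length at most $L+\sum_i2g_{v_i}r_{v_i}$. If $u$ is any one large player of $W$, the bound can be lowered by $\frac23r_u$. The routes can be found in polynomial time.*

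*Proof* A *trip* at $v$ consists of two copies of the edge $0v$ and costs $2r_v$. A trip can serve $v$ alone. It can also *break* a walk at $v$, with one copy ending the part before $v$ and the other starting the part after it.

Consider a path that starts at some vertex $o$ and ends at the depot, and an offset $U\in(0,3/4)$. We handle the players after $o$ as follows. Those of demand above $1/2$ are served alone. The others are represented, in path order, by consecutive intervals $[\theta_v,\theta_v+q_v)$ starting at 0. The numbers $U+\frac34j$, for $j=0,1,\dots$, are *grid points*; an interval contains at most one of them.

If the interval of $v$ contains a grid point $\eta$, break the path at $v$. Assign $v$ to the part after the break if $\eta-\theta_v\le1/4$, and serve it alone otherwise. Every other represented player is assigned to the part on which it lies.

The first part has load at most $U$. A part that begins at the grid point $\eta$ receives only intervals inside $[\eta-\frac14,\eta+\frac34]$, so it is a route. If $U$ is uniform and $q_v\le1/2$, the expected number of trips at $v$ is

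$$\tfrac43q_v+\tfrac43\max\{0,q_v-\tfrac14\}=g_v.$$

If $q_v>1/2$, it is $1\le g_v$. Applying the procedure to $W$ with $o=0$ proves the first assertion.

For the second, apply it to the two paths along $W$ from $u$ to the depot, with offsets $U$ and $U'$. Their first parts meet at $u$. Together they form a closed walk $W_0$ from the depot, with load at most $U+U'$ apart from $u$. Put

$$\alpha=1-q_u,\qquad\beta=\max\{q_u,1-q_u\},$$

so that $0<\alpha\le\beta<3/4$. Draw $U$ uniformly from $(0,3/4)$ and couple the offsets as follows.

- If $U<\alpha$, put $U'=\alpha-U$. Then $W_0$ can serve $u$ as well, and no trip at $u$ is needed.
- If $\alpha<U<\beta$, put $U'=1-U$. Then $W_0$ is a route, and one trip serves $u$ alone.
- If $U>\beta$, put $U'=U$. Use two trips, one to break $W_0$ at $u$ and one to serve $u$.

The middle case occurs only when $q_u>1/2$, and then $\alpha+\beta=1$. So in each case the map $U\mapsto U'$ is a reflection of its interval or the identity. Hence $U'$ is uniform too, and the bounds for the other players are unchanged.

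The expected number of trips at $u$ is

$$\tfrac43\left[(\beta-\alpha)+2\left(\tfrac34-\beta\right)\right]=\tfrac43\left(\tfrac32-\alpha-\beta\right).$$

This is $(8q_u-2)/3$ if $q_u\le1/2$, and $2/3$ otherwise. In both cases it equals $g_u-1/3$, which saves $\frac23r_u$.

The outcome changes only when $U$ passes $\alpha$ or $\beta$, or when a grid point passes some $\theta_v$, $\theta_v+\frac14$ or $\theta_v+q_v$. There are $O(h)$ such values of $U$. Trying one offset in each of the intervals they determine gives routes no longer than the expectation. ∎

### 4.4 The budget balance guarantee

Serving pairs of large players by a matching is an idea from [10]. Here the matching is random, with probabilities chosen to pay for the shortfalls $s_u$ in (15). For a heavy pair $P=\{u,v\}$, put

$$\varphi_P=\frac{\Delta_P}{\Delta_P+s_u+s_v},\qquad\mu_P=\lambda_P\varphi_P.$$

**Lemma 4** *There is a random family of disjoint heavy pairs that contains each $P\in\mathcal P$ with probability $\mu_P$.*

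*Proof* We claim that $\sum_{P\ni u}\mu_P\le2/3$ for every $u$. If $s_u=0$, the sum is zero. Otherwise, the function $\Delta\mapsto\Delta/(\Delta+s_u)$ is concave on $[0,\infty)$ and vanishes at 0. Since $\Lambda_u\le1$, Jensen's inequality gives

$$\sum_{P\ni u}\mu_P\le\sum_{P\ni u}\lambda_P\frac{\Delta_P}{\Delta_P+s_u}\le\frac{2s_u}{2s_u+s_u}=\frac23.$$

For an odd set $X$ with $|X|\ge3$, it follows that $\sum_{P\subseteq X}\mu_P\le|X|/3\le(|X|-1)/2$. Thus $\mu$ satisfies the degree and odd set inequalities, which together with non-negativity describe the matching polytope [6]. ∎

We can now prove our main result.

**Theorem 2** *For every metric vehicle routing game, as defined in Sect. 2.2, one can find in deterministic polynomial time a non-negative cost share $w$ and routes serving $V$ whose total length is at most $\frac{17}{6}w(V)$. In particular, $w$ is $6/17$-budget balanced.*

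*Proof* Apply Theorem 1 to the local relaxation of Lemma 1. We obtain a cost share $w$ and a point as in Sect. 4.1 with $cx=w(V)$.

Draw the walks of Lemma 2 and, independently, the pairs of Lemma 4. Serve each chosen pair $P$ by a route of length $\ell_P$. Assign every remaining player to one walk that visits it, using the designating walk for a designated player. Shortcut each walk to its assigned players and apply Lemma 3. Use the second assertion of that lemma whenever the walk's designated player is large and not in a chosen pair.

Put $A_u=(4q_u+s_u)/3$. Given that a large player $u$ is not in a chosen pair, its expected charge in Lemma 3 is $2r_u(g_u-t_u/6)$. By (15), this is at most $2r_uA_u$. The other players have $\sigma_u=s_u=0$, and so $g_u=A_u$. The expected total length is therefore at most $\frac32cx+Z$, where

$$Z=\sum_{P\in\mathcal P}\mu_P\ell_P+\sum_{u\in V}2r_uA_u\Big(1-\sum_{P\ni u}\mu_P\Big).$$

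We show that $Z\le\frac43cx$. For $u\in P\in\mathcal P$, define

$$\kappa_{P,u}=\tfrac43q_u+\tfrac16\Delta_P-\varphi_PA_u.$$

The definitions of $\Lambda_u$ and $s_u$ give

$$A_u\Big(1-\sum_{P\ni u}\mu_P\Big)=\tfrac43q_u(1-\Lambda_u)+\sum_{P\ni u}\lambda_P\kappa_{P,u}. \tag{17}$$

Let $P=\{u,v\}$. Since $\Delta_P\le1$, we have $1-\varphi_P=\varphi_P(s_u+s_v)/\Delta_P\ge\varphi_Ps_u$. As $4q_u>1$, it follows that

$$3\kappa_{P,u}=4q_u(1-\varphi_P)+\tfrac12\Delta_P-\varphi_Ps_u\ge0. \tag{18}$$

Next, (6) gives $A_u+A_v-1\ge(\Delta_P+s_u+s_v)/3=\Delta_P/(3\varphi_P)$. Hence

$$\varphi_P+\kappa_{P,u}+\kappa_{P,v}=\tfrac43q(P)+\tfrac13\Delta_P-\varphi_P(A_u+A_v-1)\le\tfrac43q(P). \tag{19}$$

Substitute (17) into $Z$. The triangle inequality gives $2r_u\le\ell_P$ for $u\in P$, so by (18) we may bound $2r_u\kappa_{P,u}$ by $\ell_P\kappa_{P,u}$. Then (19) and (16) yield

$$Z\le\frac43\Big[\sum_{u\in V}2q_ur_u(1-\Lambda_u)+\sum_{P\in\mathcal P}\lambda_Pq(P)\ell_P\Big]\le\frac43cx.$$

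The expected length is thus at most $(\frac32+\frac43)cx=\frac{17}{6}w(V)$.

The convex combinations in Lemmas 2 and 4 can be computed in polynomial time and have polynomially many terms [13, Sect. 6.5]. A cheapest $T$-join can also be found in polynomial time [8]. We try every common independent set in the first combination, both choices of designated players, and every family of pairs in the second combination. We keep the shortest set of routes found.

Finally, replace the negative entries of $w$ by zero, as in [5, Observation 4]. This cannot lower the value. It preserves (1), because the new charge to $S$ is the old charge to a subset of $S$, and the game is monotonic. ∎

Any efficiently separable assignable system can be included when Theorem 1 is applied in this proof. The resulting share then has both the guarantee above and at least the value that [5, Theorem 2] gives for that system.

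The dual of the problem of maximizing $w(V)$ subject to (1), restricted to coalitions with $q(S)\le1$, is the set partitioning LP with one column per route. Hence:

**Corollary 2** *The set partitioning relaxation of the metric vehicle routing problem, with unsplittable demands and no bound on the number of vehicles, has integrality gap at most $17/6$.*

## 5 Conclusions

Inequalities need not be assignable, or valid for all coalitions, to produce cost shares in polynomial time. For the metric vehicle routing game, a description with one polytope per heavy pair, and one more for the remaining routes, recovers at least $6/17$ of the total cost.

The best constant for this game lies between $6/17$ and $1/2$, and we have not determined it. Our analysis loses $1/2$ in correcting parity and $4/3$ in restoring capacity, and either term might be reduced. It would also be useful to obtain the same guarantee without the ellipsoid method.
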